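# Performative Reinforcement Learning at Every Sensitivity: Convergent Retraining with an Optimal Stability Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study repeated retraining in performative reinforcement learning, where rewards and transitions respond to the deployed policy. Mandal, Triantafyllou and Radanovic state that sufficiently strong quadratic regularization makes retraining converge for all sensitivities $(\epsilon_r,\epsilon_p)$. We show that this statement fails for the quadratic regularizer. We then prove a stronger statement, under a weaker sensitivity assumption, for a new family of regularizers that we call excursion entropies. With $S$ states, $A$ actions and effective horizon $H$, retraining converges linearly, for all $(\epsilon_r,\epsilon_p)$, to a unique policy whose suboptimality in its own environment is
$$O\Big(\min\big\{H,\ H^2(\epsilon_r+\sqrt S H\epsilon_p)\min\{\ln(SA),H\ln A\}\big\}\Big).$$
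Finally, we prove a matching lower bound for every update rule that converges to a fixed point independent of its initialization. This determines the optimal guarantee in all five parameters, including the logarithm.

## 1 Introduction

Reinforcement learning is now used in systems that people adapt to. Users change their habits in response to a recommender, and drivers change their routes in response to a navigation service. The operator of such a system usually retrains on the environment that the previous policy produced. It is therefore important to know whether this process settles, and how good its limit is.

Mandal, Triantafyllou and Radanovic [MTR23] formalized this setting as *performative reinforcement learning*. Let $H=1/(1-\gamma)$, where $\gamma$ is the discount factor. Their main theorem states that retraining with the penalty $\frac\lambda2\|d\|_2^2$ on the occupancy measure $d$ converges linearly whenever
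$$\lambda>12S^{3/2}H^4(2\epsilon_r+5S\epsilon_p).$$
The required regularization determines the *stability gap* of the limit, that is, its suboptimality in the environment it induces. Mandal and Radanovic [MR25] later reduced the required regularization, but assumed that $\epsilon_p$ is small.

Two questions remain. Can regularization give convergence at every sensitivity? And what is the smallest stability gap at which convergence can be guaranteed?

**Our Contributions**: We answer both questions.

- We show that quadratic retraining can cycle for every $\lambda$, already when $\epsilon_p$ has order $1/(\sqrt SH^2)$ (Proposition 1). So the theorem of [MTR23] does not hold as stated, and covering all sensitivities requires a different regularizer.
- We introduce *excursion entropies* and prove linear last-iterate convergence for all $(\epsilon_r,\epsilon_p)$ (Theorem 1). We need no coverage, mixing or differentiability assumption. Our sensitivity constants are never larger than those of [MTR23], and can be smaller by a factor of $SA$.
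- We bound the stability gap of the limit (Theorem 2). We then show that, under our assumption, no globally convergent update rule improves this bound by more than a constant factor (Theorem 3).

The table compares the guarantees up to constants, for $\gamma\ge1/2$ and $\Lambda=\min\{\ln(SA),H\ln A\}$.

| Result | Sensitivity | Range of $\epsilon_p$ | Stability gap |
|---|---|---|---|
| [MTR23], as stated | Euclidean | all (but see Proposition 1) | $S^{3/2}H^6(\epsilon_r+S\epsilon_p)$ |
| [MR25], their tabular instantiation | Euclidean | $O(1/(SH^2))$ | $SAH^2(\epsilon_r+S\sqrt AH\epsilon_p)$ |
| This paper, upper and lower bound | row-wise (weaker) | all | $\min\{H,\ \Lambda H^2(\epsilon_r+\sqrt SH\epsilon_p)\}$ |

**Our Techniques**: The main task is to construct a near-optimal planner whose occupancy measure has the smallest possible Lipschitz constant in both the rewards and the transitions.

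- Policy entropy tolerates any change of the transitions, but leads to an extra factor of $H$ in the gap. The entropy of the occupancy measure has the right curvature, but its gradient is unbounded at rarely visited states. We interpolate between them by cutting a trajectory at unlikely transitions and measuring the entropy of each piece.
- For the lower bound, we show that every globally convergent rule defines a Lipschitz planner. Otherwise we can build an environment in which the rule has two fixed points.

**Related Work**: The contraction approach to retraining is due to Perdomo et al. [PZMH20]. Quadratic retraining in reinforcement learning has been extended to gradually shifting environments [RTMR24], linear MDPs [MR25] and corrupted data [PMR25]. Chen and Huang [CH25] use policy entropy to find performatively optimal policies, assuming smoothness, state coverage and small transition sensitivity. Farina and Perdomo [FP26] and Mandal [Man26] obtain stability guarantees for *mixtures* of iterates without Lipschitz assumptions. Those results do not give convergence to a single policy, which is our subject.

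**Mean-Field Games**: It is known that strong policy regularization can make best responses contractive in mean-field games [CK21, AKS23, YCGH23]. Theorem 1(a) adapts this idea and identifies the sharp threshold in our setting. Our main new results are Theorem 1(b) and the matching lower bound.

**Other related work**: Policy entropy and occupancy entropy are both classical regularizers [NJG17]. Our splitting of the kernel is in the spirit of Nummelin's regeneration construction [Num78], and Lemma 4 uses a total variance argument as in [AMK13]. We also use an entropy inequality from [MN23]. The logarithm in our lower bound comes from the approximation–smoothness tradeoff for soft-max functions of Epasto et al. [EMMZ20]. We prove the version for bounded inputs that we need.

## 2 Model

There are $S$ states, $A\ge2$ actions, a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho$. An MDP is a pair $M=(r,P)$ with rewards in $[0,1]$. We regard $P$ as a matrix with rows indexed by pairs $(s,a)$. We write $\|P\|_{\infty,p}$ for the largest $\ell_p$ norm of a row and $\|P\|_2$ for the Frobenius norm. Deploying a stationary policy $\pi$ produces the MDP $M(\pi)=(r_\pi,P_\pi)$. We call the kernels $P_\pi$ *attainable*.

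**Occupancy Measures**: Let $d^\pi_P(s,a)=\sum_{k\ge0}\gamma^k\Pr(s_k=s,a_k=a)$ under $\pi$ and $P$. Its total mass is $H$. With $(Ev)(s,a)=v(s)$, the occupancy measures under $P$ form the set
$$\mathcal C(P)=\{d\ge0:(E-\gamma P)^\top d=\rho\}.$$
Each $d\in\mathcal C(P)$ is generated by the policy $\pi^d(a|s)\propto d(s,a)$, taken to be uniform at states of zero mass [Put94]. Adding an absorbing state gives the same correspondence for substochastic kernels.

**Solution Concepts**: The value of $\pi'$ in $M(\pi)$ is $V^{\pi'}_\pi=\langle d^{\pi'}_{P_\pi},r_\pi\rangle$.

**Definition 1** (Stability Gap). The stability gap of $\pi$ is $\mathrm{Gap}(\pi)=\max_{\pi'}V^{\pi'}_\pi-V^\pi_\pi\in[0,H]$. A policy is *performatively stable* if its gap is zero, and *performatively optimal* if it maximizes $V^\pi_\pi$.

The assumption of [MTR23] indexes the environment by occupancy measures. In terms of policies, we read it as follows.

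**Assumption 1** (Euclidean sensitivity). Whenever $d,d'$ are occupancy measures of $\pi,\pi'$ under attainable kernels,
$$\|r_\pi-r_{\pi'}\|_2\le\epsilon_r\|d-d'\|_2,\qquad\|P_\pi-P_{\pi'}\|_2\le\epsilon_p\|d-d'\|_2.$$

We need only the following consequence of it.

**Assumption 2** (Row-wise sensitivity). For all $\pi,\pi'$ and every attainable $P$,
$$\|r_\pi-r_{\pi'}\|_\infty\le\epsilon_r\|d^\pi_P-d^{\pi'}_P\|_1,\qquad\|P_\pi-P_{\pi'}\|_{\infty,2}\le\epsilon_p\|d^\pi_P-d^{\pi'}_P\|_1.$$

Our bounds depend on the two sensitivities through
$$\kappa=\epsilon_r+\tfrac12\gamma\sqrt SH\epsilon_p .$$

**Example**: Let $\rho$ and all transitions be uniform. Give half of the actions the sign $\sigma(a)=1$ and the other half the sign $-1$. Put $y=\sum_{s,a}\sigma(a)d^\pi_P(s,a)$ and $r_\pi(s,a)=\frac12-\epsilon\sigma(a)y$, where $\epsilon\le1/(2H)$. Assumption 2 holds with $\epsilon_r=\epsilon$, whereas Assumption 1 requires $\epsilon_r\ge SA\epsilon$. Quadratic retraining pays this factor: it maps $y$ to $-SA\epsilon y/\lambda$, clipped to $[-H,H]$, so it needs $\lambda>SA\epsilon$.

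When the transitions respond to the policy, no amount of quadratic regularization need suffice. All proofs are in the appendix.

**Proposition 1.** *Let $A=2$ and $S=2m+3$. There is an environment satisfying Assumption 1 with $\epsilon_r=0$ and $\epsilon_p=12/(\gamma^4\sqrt mH^2)$ in which the update*
$$d_{t+1}=\arg\max_{d\in\mathcal C(P_{\pi_t})}\ \langle d,r_{\pi_t}\rangle-\tfrac\lambda2\|d\|_2^2,\qquad\pi_{t+1}=\pi^{d_{t+1}}$$
*has a cycle of period two for every $\lambda>0$.*

The proof in [MTR23] uses a bound on the optimal dual solution that is independent of $\lambda$. With zero rewards, however, that solution is proportional to $\lambda$. The proposition also limits how [MR25] can be specialized. Their tabular instantiation sets the feature eigenvalue bound to $SA$. Setting it to $1$ would give a condition on $\epsilon_p$ that is free of $S$, which the proposition rules out.

## 3 Convergence of Repeated Retraining

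Fix $\theta\in(0,\infty]$ and split the kernel entrywise as $P=K+N$, where
$$K=\frac{P^2}{P+\theta},\qquad N=P-K\le\theta .$$
A transition through $K$ continues the current *excursion*, and a transition through $N$ starts a new one. Thus transitions with probability well below $\theta$ usually start a new excursion. The occupancy measures of an excursion that starts at state $z$ form the set
$$\mathcal X_z=\{x\ge0:(E-\gamma K)^\top x=e_z\}.$$
For $d\in\mathcal C(P)$, the vector $w=\rho+\gamma N^\top d$ gives the discounted number of excursions started at each state. Let $\psi(x)=\sum_{s,a}x(s,a)\ln(x(s,a)/H)$. The negative *excursion entropy* is
$$R_\theta(d;P)=\min\Big\{\sum_zw(z)\psi(x_z)\ :\ x_z\in\mathcal X_z,\ \sum_zw(z)x_z=d\Big\}.$$
Playing $\pi^d$ in every excursion gives a feasible decomposition. For $\theta=\infty$, each excursion lasts one step and $R_\infty(d;P)=\sum_{s,a}d(s,a)\ln\pi^d(a|s)-H\ln H$. This is the usual policy entropy regularizer, up to a constant.

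The learner starts from any policy $\pi_0$. At time $t$ it observes $M_t=M(\pi_t)=(r_t,P_t)$ and sets
$$d_{t+1}=\arg\max_{d\in\mathcal C(P_t)}\ \langle d,r_t\rangle-\lambda R_\theta(d;P_t),\qquad\pi_{t+1}=\pi^{d_{t+1}}.\tag{1}$$
In the variables $w$ and $y_z=w(z)x_z$, the constraints are linear and the penalty is a sum of perspectives of $\psi$. So (1) is a concave program with $O(S^2A)$ variables.

**Theorem 1.** *Suppose Assumption 2 holds, and choose the parameters in one of the following ways.*

*(a) Take $\theta=\infty$ and $\lambda>\kappa H^2$. Let $\mu=\kappa H^2/\lambda$ and $b=\lambda H\ln A$.*

*(b) For $\gamma\ge1/2$, take $\theta=1/(2SH)$ and $480\kappa H<\lambda\le1/\ln(3SA)$. Let $\mu=480\kappa H/\lambda$ and $b=\lambda H\ln(3SA)$.*

*Then the update (1) is well defined and has a unique fixed point $d_S$. The policy $\pi_S=\pi^{d_S}$ satisfies $\mathrm{Gap}(\pi_S)\le b$, and for every $\delta\in(0,1)$,*
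$$\|d_t-d_S\|_1\le\delta\qquad\forall\,t\ge1+(1-\mu)^{-1}\ln\frac{2H(1+2\kappa H)}{\delta}.$$

The proof of part (b) has to balance two requirements on $\theta$.

- Within an excursion, we differentiate the optimality conditions in a norm weighted by the occupancy measure. This needs $\sqrt K$ to be Lipschitz in $P$, with a constant that improves as $\theta$ grows.
- Across excursions, changes propagate through $N$ and are controlled in the $\ell_1$ and $\ell_\infty$ norms. This needs a bounded discounted number of restarts, which holds when $\theta$ is small.

A variance bound (Lemma 4) shows that $\theta=1/(2SH)$ meets both requirements without losing a power of $H$.

Part (a) applies to every pair of sensitivities. Its threshold is $H^2\epsilon_r+\frac12\gamma\sqrt SH^3\epsilon_p$, compared with $24S^{3/2}H^4\epsilon_r+60S^{5/2}H^4\epsilon_p$ in [MTR23]. Its proof uses $\sqrt S$ only to bound the $\ell_1$ norm of a row. If the sensitivity of the rows is given in $\ell_1$, the threshold therefore depends on neither $S$ nor $A$. Even its constants are sharp.

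**Proposition 2.** *Let $A=2$, $S=2m+3$ and $0<\lambda<H^2(\epsilon_r+\frac12\gamma\sqrt{S-3}\,H\epsilon_p)$. There is an environment satisfying Assumption 2 in which (1) with $\theta=\infty$ has a cycle of period two.*

### 3.1 Approximating the Unregularized Objective

The values of $\lambda$ for different regularizers are not directly comparable, but the resulting gaps are. Recall that $\Lambda=\min\{\ln(SA),H\ln A\}$, and put
$$\Gamma=\min\{H,\ \kappa H^2\Lambda\}.$$

**Theorem 2.** *Suppose Assumption 2 holds with $\kappa>0$. There is a choice of $(\theta,\lambda)$, depending only on $S,A,\gamma,\kappa$, for which Theorem 1 applies with $\mu=1/2$ and*
$$\mathrm{Gap}(\pi_S)=O(\Gamma),\qquad\max_\pi V^\pi_\pi-V^{\pi_S}_{\pi_S}=O(\Gamma).$$
*The implied constants are absolute.*

The second bound is linear in the sensitivities, whereas the corresponding bound stated in [MTR23] has exponent $2/3$.

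### 3.2 A Lower Bound for All Update Rules

An *update rule* is an arbitrary map $\mathcal U$ used as $\pi_{t+1}=\mathcal U(\pi_t,M(\pi_t))$. It may depend on $S,A,\gamma,\rho,\epsilon_r,\epsilon_p$. This includes retraining with any regularizer, as well as gradient, damped and proximal updates of the policy with fixed step sizes.

**Definition 2.** A rule *guarantees gap $b$* on a class of environments if each environment in the class has a policy $\pi_S$ such that:

1. $\pi_S=\mathcal U(\pi_S,M(\pi_S))$ and $\mathrm{Gap}(\pi_S)\le b$;
2. from every $\pi_0$, the measures $d^{\pi_t}_{P_{\pi_t}}$ converge to $d^{\pi_S}_{P_{\pi_S}}$.

The rule of Theorem 2 guarantees gap $O(\Gamma)$ in this sense.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $S\ge4$, $A\ge2$, $\gamma\ge1/2$ and $\epsilon_r,\epsilon_p\ge0$, and let $\rho$ be a point mass. If a rule guarantees gap $b$ under Assumption 2, then $b\ge c\,\Gamma$. If it guarantees gap $b$ under Assumption 1, then $b\ge c\min\{H,\kappa H^2\}$.*

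**Proof Sketch**: We embed a choice among $e^{\Omega(\Lambda)}$ arms in an MDP, and encode their payoffs either in the rewards or in the transitions. Running the rule in constant environments gives an approximately maximizing distribution over arms for each payoff vector. This map must be Lipschitz, because otherwise some sensitive environment has two fixed points. A Lipschitz map cannot approximate the maximum too well.

Theorem 2 is therefore optimal up to a constant under Assumption 2, and up to a factor $O(\ln(SA))$ under Assumption 1. The second condition of Definition 2 is essential. A learner that optimizes once and then stops has gap $O(\kappa H^2)$ by Lemma 1, but its final policy depends on its initialization.

## 4 Conclusion

We have shown that regularized retraining can be made to converge at every sensitivity, and we have determined the smallest stability gap compatible with global convergence under row-wise sensitivity.

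Several questions remain. Theorem 1(b) uses the $\ell_2$ norm of the transition rows, and we do not know whether their $\ell_1$ norm suffices, as it does in part (a). Our results also assume that the induced MDP is observed exactly. It would be useful to estimate excursion entropy from trajectories and to extend it to function approximation.

## A Missing Proofs

For $M=(r,P)$ and $M'=(r',P')$, define the metric
$$\Delta(M,M')=\|r-r'\|_\infty+\tfrac12\gamma\sqrt SH\|P-P'\|_{\infty,2}.$$
Assumption 2 gives, for every attainable $P$,
$$\Delta(M(\pi),M(\pi'))\le\kappa\|d^\pi_P-d^{\pi'}_P\|_1\le2\kappa H.\tag{2}$$

### A.1 Proof of Convergence of Repeated Retraining (Theorem 1)

*Proof.* Lemmas 2 and 3 show that the program in (1) has a unique solution $d(M)$ for every MDP $M$. They also provide policies $\Phi(M)$ with $d^{\Phi(M)}_P=d(M)$ and
$$\|d^{\Phi(M)}_P-d^{\Phi(M')}_P\|_1\le L\,\Delta(M,M')\qquad\text{for all }M=(r,P)\text{ and }M'.\tag{3}$$
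Here $L=H^2/\lambda$ in case (a) and $L=480H/\lambda$ in case (b). In both cases $\kappa L=\mu<1$.

Let $\mathcal M$ be the set of all MDPs $M(\pi)$. By (2), it is a continuous image of the set of policies, so it is compact. Retraining acts on $\mathcal M$ by $F(M)=M(\pi^{d(M)})$. For $M\in\mathcal M$, the policies $\pi^{d(M)}$ and $\Phi(M)$ have the same occupancy measure under an attainable kernel. Hence $F(M)=M(\Phi(M))$ by (2). Combining (2) and (3),
$$\Delta(F(M),F(M'))\le\mu\,\Delta(M,M').$$
So $F$ has a unique fixed point $M_S$, and $\Delta(M_t,M_S)\le2\kappa H\mu^t$. It follows that $d_S=d(M_S)$ is the unique fixed point of (1). By (3) and Lemma 1(ii),
$$\|d_{t+1}-d_S\|_1\le(L+2H)\,\Delta(M_t,M_S)\le2H(1+2\kappa H)e^{-(1-\mu)t}.$$
This gives the stated rate. Lemma 1(ii) also gives $\|d^{\pi_t}_{P_t}-d_t\|_1\le2H\Delta(M_t,M_{t-1})\to0$, as Definition 2 requires.

Finally, $d_S$ maximizes the regularized objective in $M_S=M(\pi_S)$. So $\mathrm{Gap}(\pi_S)$ is at most $\lambda$ times the range of $R_\theta$. This range is at most $H\ln A$ in case (a), and at most $H\ln(3SA)$ in case (b) by Lemma 3. ∎

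**Lemma 1.** *For all MDPs $M,M'$, policies $\pi$ and vectors $v\in[0,H]^S$:*

*(i) $\|r-r'+\gamma(P-P')v\|_\infty\le\Delta(M,M')$;*

*(ii) $\|d^\pi_P-d^\pi_{P'}\|_1\le\gamma H^2\sqrt S\|P-P'\|_{\infty,2}\le2H\Delta(M,M')$;*

*(iii) $|\langle d^\pi_P,r\rangle-\langle d^\pi_{P'},r'\rangle|\le H\Delta(M,M')$.*

*Proof.* The rows of $P-P'$ sum to zero, so we may replace $v$ by $v-\frac H2\mathbf 1$. Then (i) follows from $\|\cdot\|_{\infty,1}\le\sqrt S\|\cdot\|_{\infty,2}$.

For (ii), let $Q$ be the state transition matrix of $\pi$ under $P$. The two state marginals differ by $\gamma(I-\gamma Q^\top)^{-1}(P-P')^\top d^\pi_{P'}$. The inverse has $\ell_1$ operator norm $H$, and $\|d^\pi_{P'}\|_1=H$.

For (iii), let $v$ be the value function of $\pi$ in $M'$. The difference equals $\langle d^\pi_P,r-r'+\gamma(P-P')v\rangle$, and (i) applies. ∎

**Lemma 2.** *For $\theta=\infty$ and any $\lambda>0$, the solution $d(M)$ is unique and (3) holds with $L=H^2/\lambda$.*

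*Proof.* The soft Bellman operator
$$V\mapsto\lambda\ln\Big(\frac1A\sum_ae^{(r+\gamma PV)(\cdot,a)/\lambda}\Big)$$
is a $\gamma$-contraction in the sup norm and preserves $[0,H]^S$. Let $V$ be its fixed point, and define the policy $\pi=\Phi(M)$ by
$$\lambda\ln(A\pi)=r-(E-\gamma P)V.\tag{4}$$
For $d\in\mathcal C(P)$, write $d(s)=\sum_ad(s,a)$. Then (4) gives
$$\langle d,r-\lambda\ln(A\pi^d)\rangle=\langle\rho,V\rangle-\lambda\sum_sd(s)\,\mathrm{KL}\big(\pi^d(\cdot|s)\,\|\,\pi(\cdot|s)\big).$$
The left side is the objective of (1) up to a constant. So its unique maximizer is $d^\pi_P$.

Let $V',\pi'$ be the corresponding objects for $M'$. Put $d=d^\pi_P$, $\tilde d=d^{\pi'}_P$ and $u=r-r'+\gamma(P-P')V'$. Subtracting the two instances of (4) yields
$$\lambda\ln(\pi/\pi')=u-(E-\gamma P)(V-V').$$
Since $(E-\gamma P)^\top(d-\tilde d)=0$, Lemma 1(i) gives
$$\lambda\langle d-\tilde d,\ln(\pi/\pi')\rangle=\langle d-\tilde d,u\rangle\le\Delta(M,M')\|d-\tilde d\|_1.\tag{5}$$

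We next use the inequality $\mathrm{KL}(d/H\,\|\,\tilde d/H)\le\langle d,\ln(\pi/\pi')\rangle$ [MN23, Lemma A.1]. To see it, stop each trajectory at an independent time $T$ with $\Pr(T\ge k)=\gamma^k$. The right side is the relative entropy of the stopped trajectories, and the left side is that of their last state–action pairs.

Apply this inequality in both directions, followed by Pinsker's inequality. The left side of (5) is then at least $\lambda\|d-\tilde d\|_1^2/H^2$, which proves (3). ∎

For a nonnegative vector $x$, we write $\|f\|_x^2=\sum_{s,a}x(s,a)f(s,a)^2$.

**Lemma 3.** *Let $\gamma\ge1/2$, $\theta=1/(2SH)$, $G=\ln(3SA)$ and $0<\lambda\le1/G$. Then $-HG\le R_\theta\le0$, the solution $d(M)$ is unique, and (3) holds for $\Phi(M)=\pi^{d(M)}$ with $L=480H/\lambda$.*

*Proof.* Write $B=E-\gamma K$. Since $N\le\theta$, we have $\|N\|_{\infty,1}\le1/(2H)$. For $x\in\mathcal X_z$, the identity $\langle x,B\mathbf 1\rangle=1$ reads
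$$\|x\|_1/H+\gamma\langle x,N\mathbf 1\rangle=1.\tag{6}$$
Hence $2H/3\le\|x\|_1\le H$ and $\gamma\langle x,N\mathbf 1\rangle\le1/2$. By Jensen's inequality,
$$0\le-\psi(x)\le\|x\|_1\ln\frac{SAH}{\|x\|_1}\le G\|x\|_1.\tag{7}$$
Every decomposition of $d$ has $\sum_zw(z)\|x_z\|_1=H$, so $-HG\le R_\theta\le0$.

**Step 1: solving the program.** Define
$$(TV)(z)=\max_{x\in\mathcal X_z}\ \langle x,r+\gamma NV\rangle-\lambda\psi(x).\tag{8}$$
The map $T$ is a $\frac12$-contraction in the sup norm. It preserves $[0,2H]^S$ by (6), (7) and $\lambda G\le1$. Let $V\in[0,2H]^S$ be its fixed point and put $g=r+\gamma NV$, so that $0\le g\le2$.

Let $x_z$ be the maximizer in (8), which is unique by strict concavity. Let $X$ be the matrix with columns $x_z$. The nonnegative matrix $\gamma N^\top X$ has column sums at most $1/2$. So the system
$$d=Xw,\qquad w=\rho+\gamma N^\top d\tag{9}$$
has a unique solution, and this solution is nonnegative. Since $B^\top d=w$, we have $d\in\mathcal C(P)$. Consequently $\|w\|_1\le3/2$.

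Take any $\tilde d\in\mathcal C(P)$ and any decomposition $\tilde d=\sum_z\tilde w(z)\tilde x_z$ allowed in the definition of $R_\theta$. By (8),
$$\sum_z\tilde w(z)\big(\langle\tilde x_z,r\rangle-\lambda\psi(\tilde x_z)\big)\le\langle\tilde w,V\rangle-\gamma\langle\tilde d,NV\rangle=\langle\rho,V\rangle .$$
Equality holds exactly when $\tilde x_z=x_z$ for every $z$ with $\tilde w(z)>0$. In that case $(\tilde d,\tilde w)$ solves (9). So $d(M)=d$ is the unique maximizer.

**Step 2: regularity.** The set $\mathcal X_z$ is the image of the compact set of policies under a map that is jointly continuous in the policy and in $P$. Hence $T$ is continuous in $(M,V)$. Its fixed point, the unique maximizers $x_z$ and the solution of (9) are then continuous in $M$. So it suffices to bound $\|d(M)-d(M')\|_1$ when $P$ and $P'$ have positive entries.

Move along the segment $M+\tau(M'-M)$, $\tau\in[0,1]$, and denote derivatives in $\tau$ by dots. Since $K>0$, the set $\mathcal X_z$ contains a strictly positive point. The function $\psi$ has slope $-\infty$ at zero coordinates, so $x_z>0$. Hence there is a multiplier $v_z\in\mathbb R^S$ with
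$$g-\lambda\big(1+\ln(x_z/H)\big)=Bv_z,\qquad B^\top x_z=e_z.\tag{10}$$
The matrix $B$ is injective because $\gamma\|K\|_{\infty,1}<1$. Together with $\mathrm{diag}(1/x_z)\succ0$, this makes the Jacobian of (10) in $(x_z,v_z)$ nonsingular. By the implicit function theorem, $x_z$, $v_z$ and $T$ are smooth in $(\tau,V)$. Since $\partial T/\partial V$ has norm at most $1/2$, the fixed point $V$ is smooth in $\tau$ as well.

Put $\alpha=\|\dot r\|_\infty$ and $\beta=\sqrt S\|\dot P\|_{\infty,2}$. The function $k(p)=p^2/(p+\theta)$ satisfies $0\le k'\le1$ and
$$\frac{k'(p)^2}{k(p)}=\frac{(p+2\theta)^2}{(p+\theta)^3}\le\frac4\theta=8SH .$$
Therefore
$$\|\dot K\|_{\infty,1}\le\beta,\qquad\|\dot N\|_{\infty,1}\le\beta,\qquad\sum_{s'}\frac{\dot K(s,a,s')^2}{K(s,a,s')}\le8H\beta^2\quad\forall s,a.\tag{11}$$

**Step 3: the multipliers.** Fix $z$ and write $x=x_z$ and $v=v_z$. Put $q=x/H$ and $n=SA$. Entrywise,
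$$|1+\ln q|\le\max\{1,\ln n-1\}+\ln_+\frac1{nq},$$
where $\ln_+$ is the positive part of $\ln$. We have $\sum q\le1$. Since $t\ln^2t\le4/e^2$ on $(0,1]$, we also have $\sum q\ln_+^2\frac1{nq}\le4/e^2$. Thus
$$\|1+\ln q\|_x\le\sqrt H\big(\max\{1,\ln n-1\}+2/e\big)\le G\sqrt H.$$
Now (10) gives $\|Bv\|_x\le(2+\lambda G)\sqrt H\le3\sqrt H$. By (11) and Lemma 4,
$$\gamma\|\dot Kv\|_x\le15\beta H^{3/2}.\tag{12}$$

Let $h_z=\dot g+\gamma\dot Kv_z$ and $U=\max_z\|h_z\|_{x_z}/\sqrt H$. Differentiating (10) gives
$$\lambda\,\dot x/x=h_z-B\dot v,\qquad B^\top\dot x=\gamma\dot K^\top x.\tag{13}$$
Differentiating $V(z)=\langle x,g\rangle-\lambda\psi(x)$ and using (10) and (13), we get
$$\dot V(z)=\langle x,\dot g\rangle+\langle\dot x,Bv\rangle=\langle x,h_z\rangle.$$
By Cauchy–Schwarz, $\|\dot V\|_\infty\le HU$. Since $\dot g=\dot r+\gamma\dot NV+\gamma N\dot V$, it follows that $\|\dot g\|_\infty\le\alpha+2H\beta+U/2$. Together with (12), this gives $U\le\alpha+17H\beta+U/2$, that is,
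$$U\le2\alpha+34H\beta.\tag{14}$$

**Step 4: one excursion.** Decompose $\dot x/x=Bu+\phi$, where $\phi$ is orthogonal to the range of $B$ in the inner product of $\|\cdot\|_x$. The first equation of (13) gives $\|\phi\|_x\le\|h_z\|_x/\lambda\le\sqrt HU/\lambda$. The second equation and Lemma 4 give
$$\|Bu\|_x^2=\langle\dot x,Bu\rangle=\gamma\langle x,\dot Ku\rangle\le5\beta H^{3/2}\|Bu\|_x .$$
Consequently,
$$\|\dot x_z\|_1\le\sqrt H\,\|\dot x/x\|_x\le HU/\lambda+5\beta H^2.$$

**Step 5: all excursions.** By (9) and (11), $\|\dot w\|_1\le\beta H+\|\dot d\|_1/(2H)$. Since $\dot d=\dot Xw+X\dot w$,
$$\|\dot d\|_1\le\tfrac32\big(HU/\lambda+5\beta H^2\big)+\beta H^2+\tfrac12\|\dot d\|_1.$$
Rearranging, using (14) and integrating over $\tau$, we obtain
$$\|d(M)-d(M')\|_1\le\frac H\lambda(6\alpha+102H\beta)+17\beta H^2 .$$
By Step 2, this holds for all $M,M'$. Evaluating $\Phi(M')$ under $P$ instead of $P'$ adds at most $\beta H^2$, by Lemma 1(ii). Since $\lambda\le1$, the left side of (3) is at most $(H/\lambda)(6\alpha+120H\beta)$. Finally, $\gamma\ge1/2$ gives $\Delta(M,M')\ge\alpha+H\beta/4$, which proves (3) with $L=480H/\lambda$. ∎

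**Lemma 4.** *Let $K>0$ be substochastic, $B=E-\gamma K$ and $x\in\mathcal X_z$. Suppose every row of a matrix $D$ satisfies $\sum_{s'}|D|\le\beta$ and $\sum_{s'}D^2/K\le8H\beta^2$. Then*
$$\gamma\|Dv\|_x\le5\beta H\|Bv\|_x\qquad\forall v\in\mathbb R^S.$$

*Proof.* Put $f=Bv$, $\bar v=Kv$ and $\sigma^2=K(v^2)-\bar v^2$. Since $K$ is substochastic, each row satisfies $0\le\sum_{s'}K\,(v(s')-\bar v)^2\le\sigma^2$. Writing $v(s')=(v(s')-\bar v)+\bar v$ and applying Cauchy–Schwarz gives, entrywise,
$$|Dv|\le\beta\big(\sqrt{8H}\,\sigma+|\bar v|\big).\tag{15}$$

The flow constraint gives $\langle x,B(v^2)\rangle=v(z)^2\ge0$. Since $Ev=f+\gamma\bar v$, this says
$$\gamma\|\sigma\|_x^2+\gamma\|\bar v\|_x^2\le\|f+\gamma\bar v\|_x^2.\tag{16}$$
By convexity, $(f+\gamma\bar v)^2\le Hf^2+\gamma\bar v^2$. So (16) implies $\sqrt\gamma\|\sigma\|_x\le\sqrt H\|f\|_x$.

Inequality (16) also implies $\sqrt\gamma\|\bar v\|_x\le\|f\|_x+\gamma\|\bar v\|_x$. Hence
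$$\sqrt\gamma\|\bar v\|_x\le\frac{\|f\|_x}{1-\sqrt\gamma}\le2H\|f\|_x.$$
Substituting both bounds into (15) gives $\gamma\|Dv\|_x\le(\sqrt8+2)\beta H\|f\|_x\le5\beta H\|f\|_x$. ∎

### A.2 Proof of Theorem 2

*Proof.* Suppose first that $\gamma\ge1/2$, $\Lambda=\ln(SA)$ and $960\kappa H\ln(3SA)\le1$. Apply Theorem 1(b) with $\lambda=960\kappa H$. The gap is at most $\min\{H,960\kappa H^2\ln(3SA)\}=O(\Gamma)$.

Otherwise apply Theorem 1(a) with $\lambda=2\kappa H^2$. The gap is at most $\min\{H,2\kappa H^3\ln A\}$, and there are two cases.

- If $\gamma<1/2$ or $\Lambda=H\ln A$, then $H\ln A\le2\Lambda$, so the gap is $O(\Gamma)$.
- In the remaining case, $\Lambda=\ln(SA)$ and $H<960\kappa H^2\ln(3SA)$. So $H=O(\Gamma)$.

For the second claim, Lemma 1(iii) and (2) give, for every $\pi$,
$$V^\pi_\pi\le V^\pi_{\pi_S}+2\kappa H^2\le V^{\pi_S}_{\pi_S}+\mathrm{Gap}(\pi_S)+2\kappa H^2 .$$
The claim follows because all values lie in $[0,H]$ and $\Lambda\ge\ln2$. ∎

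### A.3 Proof of the Lower Bound (Theorem 3)

*Proof.* We may assume $\kappa>0$.

**The MDPs.** Let $k\ge0$ be the largest integer with $A^k\le S/4$ and $k\le H-1$, and put $n=A^{k+1}$. By maximality, either $SA<4nA\le n^4$ or $k+1>H-1\ge H/2$. In both cases $\ln n\ge\Lambda/4$.

The initial state is the root of a complete $A$-ary tree of depth $k$, which has at most $S/2$ nodes. At an internal node, the action selects a child and earns zero reward. There are also $m=\lfloor S/4\rfloor\ge S/8$ *good* absorbing states with reward $1$, and $m$ *bad* absorbing states with reward $0$. Any remaining states are unreachable and absorbing, with reward $0$.

Call the $n$ leaf–action pairs *arms*. Playing an arm keeps the process at its leaf with probability $\gamma$, and otherwise the process exits. For $u\in[0,1]^n$, define $M_u$ as follows.

- If $\epsilon_r\ge\kappa/2$, arm $i$ has reward $\gamma u_i$. An exit goes to a uniformly random bad state.
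- Otherwise $\kappa\le\sqrt SH\epsilon_p$, and we give all arms zero reward. An exit from arm $i$ goes to a uniformly random good state with probability $u_i$, and to a uniformly random bad state otherwise.

Put $W=\gamma^k/(1-\gamma^2)$. Since $\gamma^k\ge\gamma^{H-1}\ge1/e$ and $\gamma\ge1/2$, we have $W\ge\gamma W\ge H/9$.

The occupancy measure of a policy $\pi$ on the arms is $Wp^\pi$, where $p^\pi$ is a probability vector that does not depend on $u$. Every point mass arises in this way. In both constructions, the value of $\pi$ in $M_u$ is $\gamma W\langle p^\pi,u\rangle$.

Let $\eta=\kappa W/4$. We claim that an environment $\pi\mapsto M_{u(\pi)}$ satisfies Assumption 2 if
$$\|u(\pi)-u(\pi')\|_\infty\le\eta\|p^\pi-p^{\pi'}\|_1.\tag{17}$$
Indeed, the right side is at most $\frac\kappa4\|d-d'\|_1$ for any occupancy measures $d,d'$ of $\pi,\pi'$ in these MDPs. This settles the first construction. In the second, the row of arm $i$ changes in $\ell_2$ norm by
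$$(1-\gamma)\sqrt{2/m}\,|u_i-u_i'|\le\frac4{\sqrt SH}|u_i-u_i'|,$$
and $\kappa/(\sqrt SH)\le\epsilon_p$. The same calculation shows that (17) with $\ell_2$ norms on both sides implies Assumption 1.

**The rule defines a Lipschitz map.** Let $\pi_u$ be the fixed point given by Definition 2 in the constant environment $M_u$. Put $p(u)=p^{\pi_u}$ and $b'=b/(\gamma W)$. Then
$$\max_iu_i-\langle p(u),u\rangle\le b'.\tag{18}$$
We claim that
$$\eta\|p(u)-p(u')\|_1\le\|u-u'\|_\infty\qquad\forall u,u'.\tag{19}$$
If this fails for some pair $u,u'$, consider the environment
$$u(\pi)=u+(u'-u)\min\Big\{1,\frac{\|p^\pi-p(u)\|_1}{\|p(u')-p(u)\|_1}\Big\}.$$
It satisfies (17), and it maps $\pi_u$ to $M_u$ and $\pi_{u'}$ to $M_{u'}$. Both policies are therefore fixed points of the rule in this environment. Their occupancy measures differ, which contradicts Definition 2.

Lemma 5 now gives
$$b\ge\gamma W\min\Big\{\frac16,\frac{\kappa W\Lambda}{768}\Big\}\ge c\,\Gamma .$$

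**Euclidean sensitivity.** Under Assumption 1, the same argument proves (19) with $\ell_2$ norms on both sides. Take any $\tau\in(0,1]$ with $\tau\ge4b'$, and let $u=\tau e_1$ and $u'=\tau e_2$. By (18), $p_1(u)\ge3/4$ and $p_2(u')\ge3/4$. Hence $\|p(u)-p(u')\|_2\ge1/\sqrt2$, and (19) forces $\tau\ge\eta/2$. It follows that $b'\ge\min\{1/4,\eta/8\}$, which gives $b\ge c\min\{H,\kappa H^2\}$. ∎

The next lemma is a version of the soft-max lower bound of [EMMZ20] for inputs restricted to the unit cube.

**Lemma 5.** *Let $n\ge2$, and suppose a map $p$ from $[0,1]^n$ to probability vectors satisfies (18) and (19). Then $b'\ge\min\{1/6,\ \eta\ln n/48\}$.*

*Proof.* Averaging $\varsigma^{-1}p(\varsigma u)$ over all coordinate permutations $\varsigma$ preserves (18) and (19). So we may assume that $p$ commutes with permutations.

Let $J\ge1$ be the largest integer with $3\cdot2^{J-1}\le n+1$. Then $n<3\cdot2^J\le6^J$, so $J\ge\frac12\ln n$. Divide the coordinates into levels $0,\dots,J$. Each level $j<J$ has $2^j$ coordinates, and level $J$ has the remaining $n-2^J+1\ge2^{J-1}$.

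Put $\tau=\min\{\eta/4,1/J\}$, and let $u$ equal $1-j\tau$ on level $j$. By symmetry, $p(u)$ takes a common value $p_j$ on level $j$. Let $\omega$ be its total mass on level $J$.

Simultaneously for all even $j<J$, swap level $j$ with $2^j$ coordinates of level $j+1$. This changes $u$ by at most $\tau$ in the sup norm, so (19) gives
$$2\sum_{j<J,\ j\text{ even}}2^j|p_j-p_{j+1}|\le\tau/\eta.$$
The same holds for odd $j$. Averaging the two inequalities,
$$\frac14\ge\sum_{j<J}2^j(p_j-p_{j+1})=p_0+\sum_{1\le j<J}2^{j-1}p_j-2^{J-1}p_J\ge\frac{1-\omega}2-\omega .$$
Hence $\omega\ge1/6$. By (18), $b'\ge\omega J\tau\ge\min\{J\eta/24,\ 1/6\}$. ∎

### A.4 Proof of Proposition 1

*Proof.* All rewards are zero, so the update minimizes $\|d\|_2^2$ for every $\lambda$. There is an initial state $s_0$, two groups of $m$ states, and one absorbing state for each group. From a state in a group, both actions lead to that group's absorbing state. At $s_0$, action $a\in\{\pm1\}$ leads to a uniformly random state of the first group with probability $\frac34+a\xi$, and of the second group otherwise.

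Let $y=\pi(1|s_0)-\pi(-1|s_0)$ and $W=(\gamma^2/m+\gamma^4H^2)/2$. The minimizer plays uniformly at all visited states other than $s_0$. For such a policy,
$$\|d\|_2^2=\frac{1+y^2}2+W\Big[\big(\tfrac34+\xi y\big)^2+\big(\tfrac14-\xi y\big)^2\Big].$$
This is minimized at $y=-W\xi/(1+4W\xi^2)$ whenever that value lies in $[-1,1]$.

Put $\xi_0=\min\{1/8,1/W\}$ and $y_0=W\xi_0/(1+4W\xi_0^2)$, so that $2W\xi_0/3\le y_0\le1$. Let the environment choose $\xi=\xi_0y/y_0$, clipped to $[-\xi_0,\xi_0]$. Retraining then maps $y_0$ to $-y_0$ and $-y_0$ to $y_0$.

It remains to check the sensitivity. The kernel is $(2/\sqrt m)$-Lipschitz in $\xi$ in the Frobenius norm, and $\xi$ is $3/(2W)$-Lipschitz in $y$. With $d_\pm=d(s_0,\pm1)$, we have $y=(d_+-d_-)/(d_++d_-)$. Its gradient has norm at most $2$ on the convex set $\{d\ge0:d_++d_-\ge1\}$. This set contains the occupancy measures of all kernels, attainable or not. The product of the three constants is
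$$\frac6{W\sqrt m}\le\frac{12}{\gamma^4\sqrt mH^2}.\qquad∎$$

### A.5 Proof of Proposition 2

*Proof.* The states are the initial state $s_0$, two states $s_{1}$ and $s_{-1}$, $m$ good absorbing states with reward $1$, and $m$ bad absorbing states with reward $0$. For $a\in\{\pm1\}$, give the sign $a$ to the pair $(s_0,a)$ and to both pairs at $s_a$.

Fix $q\in(0,1)$. A pair with sign $a$ has reward $\frac12-a\epsilon_r\xi$, and it leads

- to $s_a$ with probability $1-q$,
- to each good state with probability $q/(2m)-a\epsilon_p\xi/\sqrt{2m}$,
- to each bad state with probability $q/(2m)+a\epsilon_p\xi/\sqrt{2m}$.

Let $H_q=1/(1-\gamma(1-q))$ and $y=\pi(1|s_0)-\pi(-1|s_0)$. The environment chooses $\xi(y)=H_qy$, clipped to an interval $[-\xi_0,\xi_0]$. We take $\xi_0>0$ small enough that all rewards and probabilities are valid. The pairs with sign $a$ have total occupancy $H_q\pi(a|s_0)$ for every $\xi$. Hence $|\xi(y)-\xi(y')|\le\|d^\pi_P-d^{\pi'}_P\|_1$, and Assumption 2 holds.

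Put $\kappa'=\epsilon_r+\frac12\gamma\sqrt{2m}\,H\epsilon_p$. The two actions are identical at every state except $s_0$. So the soft value of action $a$ at $s_0$ is a constant minus $aH_q\kappa'\xi$. By (4),
$$y_{t+1}=-f(y_t),\qquad f(y)=\tanh\big(H_q\kappa'\xi(y)/\lambda\big).$$
The function $f$ is odd and continuous, and $f(1)<1$. Since $\lambda<\kappa'H^2$, we have $f'(0)=\kappa'H_q^2/\lambda>1$ for small enough $q$. So $f$ has a fixed point $y^*\in(0,1)$, and retraining alternates between $y^*$ and $-y^*$. ∎
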